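\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Cyl}{\mathsf{Cyl}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\Next}{\bigcirc}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\Rel}{\mathbin{\mathcal{R}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ap}[1]{\mathit{#1}}

\title{Qualitative Disintegration Temporal Logic over Arbitrary Finite Markov Chains: Decidability and Exact Complexity}
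\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disintegration Temporal Logic (DTL), due to Carelli and Finkbeiner, conditions probabilities on finite or infinite parts of a trace. In its qualitative fragment, nested probabilities are compared only with $0$ and $1$. This fragment was known to be decidable for Markov chains that are precisely labeled and cascade-compatible with the formula. We remove both assumptions and show that it is decidable for all finite Markov chains with rational probabilities.

We also determine the complexity, in terms of a depth $d$ that counts nested blocks of conditional operators. For each $d\ge1$, model checking is $d$-EXPSPACE-complete. For a fixed formula of depth $d$ it is in $(d-1)$-EXPSPACE, and some fixed formula makes it complete for this class. With unbounded depth it is TOWER-complete. The lower bounds hold even under the two removed assumptions. The algorithm rests on a description of the support of a Markov path conditioned on an infinite observation, by a relation on pairs of states that is computable in polynomial time.
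\end{abstract}

\section{Introduction}

Many requirements on a probabilistic system concern what can be inferred from a partial record of its execution. Disintegration Temporal Logic (DTL) \cite{CF} expresses them by conditioning on the history of some atomic propositions and on the complete, infinite behavior of others. For instance, suppose that the propositions in $\ap{Log}$ are recorded. The formula
\begin{equation}\label{eq:diag}
\PP\Bigl(\Box\bigl(\ap{fault}\to \PP(\ap{fault}\mid[\emptyset],\ap{Log})=1\bigr)\Bigr)=1
\end{equation}
says that, almost surely, every fault can be identified from the complete record.

Model checking full DTL is undecidable \cite{CF}. Formula~\eqref{eq:diag} lies in the \emph{qualitative fragment}, where only the outermost probabilities may be compared with numbers other than $0$ and $1$. Carelli and Finkbeiner prove that this fragment is decidable, in $(k+1)$-fold exponential space at alternation depth $k$, under two assumptions. The chain must be \emph{precisely labeled}, so it has no hidden states. It must also be \emph{cascade-compatible} with the formula: given their own past, the future of the completely observed propositions must be independent of the past of the others. The second assumption typically fails for~\eqref{eq:diag}, because a useful record is influenced by the faults. To our knowledge, their theorem is the only previous decidability result for the fragment, and no matching lower bound was known.

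We improve this theorem in three ways (Theorems~\ref{thm:upper} and~\ref{thm:complete}).

\emph{Both assumptions are removed.} The qualitative fragment is decidable for every finite Markov chain with rational probabilities.

\emph{The tower of exponentials is lowered.} Formulas of \emph{depth} $d\ge1$ can be checked in $d$-fold exponential space, and in $(d-1)$-fold exponential space if the formula is fixed. The depth is at most $k+1$, and it is at most the nesting depth of the inner probabilistic operators, however many temporal operators occur. In contrast, every nested until or release adds two to $k$. For example, the bound of \cite{CF} for
\[
\PP\Bigl(\PP\bigl(\Box(\ap{request}\to\Diamond\ap{grant})\mid[\emptyset],\AP_{\ap{env}}\bigr)=1\Bigr)>0.9
\]
has at least five exponentials. This formula and~\eqref{eq:diag} have depth $1$, so we check them in space polynomial in the chain.

\emph{The bounds are tight.} Both have matching hardness results for every $d\ge1$, and the whole fragment is TOWER-complete. Hardness holds already for precisely labeled, cascade-compatible chains. At every depth $d\ge1$, dropping the two assumptions therefore leaves the complexity class unchanged.

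The main difficulty is that an infinite observation can rule out a path that no finite observation rules out, for example through the limit frequency of a letter. The answer then depends on the values of the transition probabilities, whereas the automata of \cite{CF} see only the transition graph. We show that one relation captures this effect. Call two states \emph{confusable} if the laws of the observations started from them are not mutually singular. Almost surely, the paths that remain possible after conditioning are exactly those that match the observation and are confusable with the actual path at every step. Confusability is decidable in polynomial time by a theorem of Chen and Kiefer \cite{CK}.

The sections below proceed as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and lists the known results that we use.
\item Section~\ref{sec:dtl} recalls the qualitative fragment, defines the depth, and discusses related work.
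\item Section~\ref{sec:upper} states the main theorems and gives the algorithm.
\item Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Positions in words are numbered from $0$. Let $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The class $d$-EXPSPACE consists of the problems decidable in space $\exp_d(n^{O(1)})$, so $0$-EXPSPACE is PSPACE. The class TOWER consists of the problems decidable in time, or equivalently space, bounded by a tower of exponentials of elementary height \cite{Schmitz}. Hardness refers to elementary reductions for TOWER and to polynomial-time reductions otherwise.

\subsection{Modeling the system}

A \emph{Markov chain} $M=(S,\AP,l,P,\iota)$ has a finite state set $S$, a labeling $l\colon S\to2^{\AP}$, a stochastic matrix $P$ and an initial distribution $\iota$. All probabilities are rational and written in binary. A \emph{path} is a finite or infinite sequence of states whose transitions have positive probability. It is \emph{initial} if $\iota$ is positive on its first state.

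We write $\nu$ for the measure that $M$ induces on $S^\omega$, and $\nu_s$ for the measure obtained by starting in $s$. The random variable $X_j$ is the state at position $j$, and $\Cyl(u)$ is the set of sequences with prefix $u$.

The two assumptions of \cite{CF} are needed here only to state the lower bounds. The chain is \emph{precisely labeled} if $l$ is injective. It has the \emph{cascade property} for $D\subseteq\AP$ if, at every time, the future of the propositions in $D$ is conditionally independent of the past of $\AP\setminus D$, given the past of $D$.

\subsection{Automata}

B\"uchi automata $\cA=(Q,\Sigma,\delta,I,F)$ are nondeterministic. We extend $\delta$ to sets of states and finite words. An automaton is \emph{unambiguous} if every word has at most one accepting run. It is a \emph{reachability automaton} if $\delta(q,\sigma)=\{q\}$ for all $q\in F$ and $\sigma\in\Sigma$. In that case a word is accepted iff some finite prefix of it leads to $F$.

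\subsection{Known results}

\begin{enumerate}
\item[(K1)] \emph{L\'evy's zero--one law} \cite{Williams}. For every event $G$, the probabilities $\nu(G\mid X_0,\dots,X_j)$ converge almost surely to the indicator of $G$.
\item[(K2)] Given two states of a labeled Markov chain, one can decide in polynomial time whether the laws of their label sequences have total variation distance $1$, that is, are mutually singular \cite{CK}.
\item[(K3)] Given $M$, a state $s$ and a B\"uchi automaton $\cA$ over $S$, one can decide in polynomial space whether $\nu_s(\mathcal{L}(\cA))>0$ \cite{CY}.
\item[(K4)] Given $M$ and an unambiguous B\"uchi automaton $\cA$ over $S$, the rational number $\nu(\mathcal{L}(\cA))$ is computable in NC, and hence in polylogarithmic space \cite{BKKMW}.
\item[(K5)] The tableau construction \cite{VW} turns an LTL formula $\varphi$ into an equivalent unambiguous B\"uchi automaton. Its states are strings of $O(|\varphi|)$ bits, and its initial states, accepting states and transitions are recognizable in polynomial time.
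\item[(K6)] Every first-order sentence over $(\NN,<)$ with unary predicates is equivalent, at position $0$, to an LTL formula \cite{Kamp,GPSS}.
\end{enumerate}

\section{Qualitative DTL}\label{sec:dtl}

\subsection{Syntax}

The qualitative fragment of \cite{CF} has the grammar
\begin{align*}
\alpha&::=\psi\le r\mid\alpha\wedge\alpha\mid\neg\alpha,\\
\psi&::=\PP(\gamma)\mid\psi+\psi\mid r\cdot\psi,\\
\gamma&::=a\mid\neg a\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid\Next\gamma\mid\gamma\Until\gamma\mid\gamma\Rel\gamma\\
&\qquad\mid\PP(\gamma\mid[A],B)>0\mid\PP(\gamma\mid[A],B)=1,
\end{align*}
where $a\in\AP$ and $A,B\subseteq\AP$. As in any algorithmic statement about the logic, the constants $r$ are taken to be rational. We call the formulas $\gamma$ \emph{inner formulas}. The last two operators are \emph{existential} and \emph{universal}, respectively. We use $\Diamond$, $\Box$ and the other standard abbreviations.

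The \emph{dual} $\overline\gamma$ is obtained by exchanging $a$ with $\neg a$, $\wedge$ with $\vee$, $\Until$ with $\Rel$, and existential with universal operators.

A chain is \emph{cascade-compatible} with $\alpha$ if, for every occurrence of a subformula, it has the cascade property for the union of the sets $B$ of the enclosing operators.

\subsection{Semantics}

A \emph{cut} is a function $C\colon\AP\to\NN\cup\{\omega\}$. At position $j$ it reveals the propositions
\[
O^C_j=\{a\in\AP\mid j<C(a)\}.
\]
Let $\cF_C$ be the $\sigma$-algebra generated by the variables $l(X_j)\cap O^C_j$ for $j\in\NN$.

An inner formula $\gamma$, a cut $C$ and a time $n$ determine an event $\sem{\gamma}_{C,n}\subseteq S^\omega$. Literals, Boolean connectives and temporal operators are read as in LTL on the trace $l(X_0)l(X_1)\cdots$ at position $n$. They do not change $C$. An operator with condition $[A],B$ passes to the cut
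\[
C'(a)=\begin{cases}\omega&\text{if }a\in B,\\ \max(C(a),n)&\text{if }a\in A\setminus B,\\ C(a)&\text{otherwise,}\end{cases}
\]
and
\[
\sem{\PP(\gamma\mid[A],B)>0}_{C,n}=\bigl\{\nu(\sem{\gamma}_{C',n}\mid\cF_{C'})>0\bigr\}.
\]
The universal operator is defined likewise, with $=1$ in place of $>0$. An outermost term $\PP(\gamma)$ has the value $\nu(\sem{\gamma}_{C_0,0})$, where $C_0$ is constantly $0$. This determines whether $M\models\alpha$.

This is the semantics of \cite{CF}, pulled back from traces to paths along $l$. The disintegration kernels used there are versions of the conditional probabilities above. A change of versions affects each event only by a null set, and $\sem{\overline\gamma}_{C,n}$ is the complement of $\sem{\gamma}_{C,n}$ up to a null set.

\subsection{Depth}

\begin{definition}
Let $\mathsf{T}_0$ be the set of inner formulas without probabilistic operators.
\begin{itemize}
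\item $\mathsf{E}_{d+1}$ is the closure of $\mathsf{T}_d$ under $\wedge$, $\vee$, $\Next$, $\Diamond$ and existential operators.
\item $\mathsf{T}_{d+1}$ is the closure of $\mathsf{E}_{d+1}\cup\{\overline\eta\mid\eta\in\mathsf{E}_{d+1}\}$ under $\wedge$, $\vee$, $\Next$, $\Until$ and $\Rel$.
\end{itemize}
The \emph{depth} of $\alpha$ is the least $d$ such that $\gamma\in\mathsf{T}_d$ for all outermost terms $\PP(\gamma)$ of $\alpha$.
\end{definition}

Depth $0$ is ordinary LTL model checking of Markov chains. The \emph{alternation depth} of \cite{CF} is the maximum, over the branches of the syntax tree, of the number of changes between existential and universal operators plus twice the number of operators $\Until$ and $\Rel$.

\begin{proposition}\label{prop:depth}
The depth of a formula of alternation depth $k$ is at most $k+1$. It is also at most the nesting depth of the inner probabilistic operators.
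\end{proposition}

\begin{proof}
Split the inner probabilistic operators on a branch into blocks. A new block starts whenever two consecutive operators have different types or are separated by $\Until$ or $\Rel$. Both stated quantities bound the number of blocks. We show by induction on $b$ that $\gamma\in\mathsf{T}_b$ if every branch of $\gamma$ has at most $b$ blocks. This is clear for $b=0$.

For $b>0$, it suffices to consider a maximal subformula $\eta$ that begins with a probabilistic operator. By duality, assume that this operator is existential. Descend from $\eta$ through $\wedge$, $\vee$, $\Next$ and existential operators as far as possible. Each subformula at which we stop is a literal or begins with $\Until$, $\Rel$ or a universal operator. It has at most $b-1$ blocks on each branch, so it lies in $\mathsf{T}_{b-1}$. Hence $\eta\in\mathsf{E}_b$.
\end{proof}

\subsection{Related logics and techniques}

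Hierarchies of exponential space classes are known for quantified LTL, both for satisfiability \cite{SVW} and over Markov chains \cite{PBBS}, and for temporal logics of knowledge with perfect recall \cite{BMM}. The quantifiers of these logics range over all alternatives, including those of probability zero. Adding an almost-sure set quantifier to the ordinary quantifiers of S1S gives an undecidable logic \cite{MSM}. Quantitative reasoning about conditional probabilities under perfect recall is undecidable as well \cite{MP,CF}.

The closest probabilistic result is due to Darwin and Kiefer \cite[Proposition~11 and Lemma~19]{DK}. They combine a subset construction, L\'evy's law and (K2) to determine when the likelihood ratio of two hidden Markov models has a positive limit. Our Theorem~\ref{thm:support} builds on this idea. It describes the whole conditional support, for every cut, by a condition on single pairs of states, which an automaton can check without determinization.

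The saturation step in Lemma~\ref{lem:witness} adapts a procedure of Baier et al.\ \cite{BKKMW} for unambiguous automata (see also \cite{KW}) to arbitrary B\"uchi automata. The rounds in Lemma~\ref{lem:ltl} are a form of the breakpoint construction \cite{MH}. Our lower bounds use the nested counters of Stockmeyer \cite{Stockmeyer} and of Sistla, Vardi and Wolper \cite{SVW}.

\section{Model Checking over Arbitrary Chains}\label{sec:upper}

Our main results are the following two theorems.

\begin{theorem}\label{thm:upper}
It is decidable whether a finite Markov chain $M$ with rational probabilities satisfies a qualitative DTL formula $\alpha$, and the problem is in TOWER. For every fixed $d\ge1$, formulas of depth at most $d$ can be checked in deterministic space
\[
\exp_{d-1}\bigl(|M|^{|\alpha|^{O(1)}}\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:complete}
Let $d\ge1$. The following hold for qualitative DTL over finite Markov chains with rational probabilities.
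\begin{enumerate}
\item Model checking formulas of depth at most $d$ is $d$-EXPSPACE-complete. Hardness holds for a fixed chain that depends only on $d$.
\item For every fixed formula of depth at most $d$, model checking is in $(d-1)$-EXPSPACE. For some such formula it is $(d-1)$-EXPSPACE-complete.
\item Without a bound on the depth, model checking is TOWER-complete.
\end{enumerate}
All three lower bounds hold for precisely labeled chains that are cascade-compatible with the formula.
\end{theorem}

This section proves Theorem~\ref{thm:upper}, which implies all upper bounds in Theorem~\ref{thm:complete}. We first describe conditional supports. We then show that, up to null sets, B\"uchi automata can be replaced by reachability automata of polynomial size. These two facts let us translate formulas into automata that read paths of $M$.

\subsection{Confusability and conditional supports}

The transition graph alone does not determine the truth of a formula, even if all thresholds are $0$ or $1$.

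\begin{example}
For $0<p<1$, let $M_p$ have as states the subsets of $\{a,b\}$, each labeled by itself. The value of $a$ is set by a fair coin at time $0$ and never changes. At each step, $b$ is drawn independently, and is true with probability $p$ if $a$ holds and with probability $1/2$ otherwise. All these chains are precisely labeled and have the same graph. However,
\[
M_p\models\PP\bigl(\PP(a\mid[\emptyset],\{b\})=1\bigr)>0\quad\text{iff}\quad p\ne1/2.
\]
Indeed, for $p\neq1/2$ the limit frequency of $b$ reveals $a$, and for $p=1/2$ the two propositions are independent.
\end{example}

For $D\subseteq\AP$ and $s\in S$, let $\lambda^D_s$ be the law of the sequence $(l(X_j)\cap D)_{j\in\NN}$ under $\nu_s$.

\begin{definition}
States $s$ and $t$ are \emph{$D$-confusable}, written $s\sim_Dt$, if $\lambda^D_s$ and $\lambda^D_t$ are not mutually singular.
\end{definition}

The relation is computable in polynomial time by (K2). Confusable states have the same label on $D$. Moreover,
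\begin{equation}\label{eq:pred}
l(s)\cap D=l(t)\cap D,\quad P(s,s')>0,\quad P(t,t')>0,\quad s'\sim_Dt'\quad\Longrightarrow\quad s\sim_Dt.
\end{equation}
To see this, prepend the common label to the sequences drawn from $\lambda^D_{s'}$ and from $\lambda^D_{t'}$. The two resulting measures are not mutually singular. Positive multiples of them are dominated by $\lambda^D_s$ and $\lambda^D_t$, respectively.

\begin{definition}
Let $C$ be a cut and $D=C^{-1}(\omega)$. An infinite initial path $x'$ is a \emph{$C$-shadow} of $x\in S^\omega$ if, for all $j$,
\[
l(x'_j)\cap O^C_j=l(x_j)\cap O^C_j\qquad\text{and}\qquad x'_j\sim_Dx_j.
\]
\end{definition}

\begin{theorem}[support]\label{thm:support}
Let $C$ be a cut. For $\nu$-almost every $x$ and every $u\in S^+$,
\[
\nu(\Cyl(u)\mid\cF_C)(x)>0\quad\text{iff}\quad u\text{ is a prefix of a $C$-shadow of }x.
\]
\end{theorem}

\begin{proof}
Let $D=C^{-1}(\omega)$ and drop the indices $C$ and $D$ from $O^C_j$, $\lambda^D_s$ and $\sim_D$. Choose $m$ such that $O_j=D$ for all $j\ge m$. Let $\lambda=\sum_s\lambda_s$, and fix densities $h_s=d\lambda_s/d\lambda$. Then $s\sim t$ iff $\lambda_s(h_t>0)>0$. Call $u$ \emph{possible} if $\nu(\Cyl(u)\mid\cF_C)>0$. This is an event that depends on $x$.

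\textbf{Bayes' formula.} For $j\ge m$, let $Y^j=(l(X_k)\cap D)_{k\ge j}$. Let $K_j$ be the set of initial paths $v_0\cdots v_j$ with $l(v_k)\cap O_k=l(X_k)\cap O_k$ for all $k<j$. The set $K_j$ is a function of $X_0,\dots,X_{j-1}$.

The $\sigma$-algebra $\cF_C$ is generated by $Y^j$ and the observations before position $j$. By the Markov property, the pair $(X_0\cdots X_j,\,Y^j)$ has density $(v,y)\mapsto\nu(\Cyl(v))\,h_{v_j}(y)$ with respect to the product of the counting measure and $\lambda$. Hence, for $v\in S^{j+1}$, almost surely
\[
\nu(\Cyl(v)\mid\cF_C)=\frac{\mathbf{1}[v\in K_j]\;\nu(\Cyl(v))\;h_{v_j}(Y^j)}{\sum_{w\in K_j}\nu(\Cyl(w))\;h_{w_j}(Y^j)},
\]
and the denominator is almost surely positive. After discarding countably many null sets, we may assume that $x$ is an initial path and that the following hold.
\begin{enumerate}
\item[(a)] For $j\ge m$, a word $v\in S^{j+1}$ is possible iff $v\in K_j$ and $h_{v_j}(Y^j)>0$.
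\item[(b)] A word is possible iff one of its one-letter extensions is possible.
\item[(c)] For $j\ge m$ and $t\in S$, if $h_t(Y^j)>0$, then $t\sim X_j$.
\end{enumerate}
Here (b) is additivity of conditional probability. Item (c) holds because, given $X_j=s$, the variable $Y^j$ has law $\lambda_s$.

\textbf{Possible words extend to shadows.} Let $u$ be possible. By (b), it has an infinite extension $x'$ all of whose prefixes are possible. By (a), $x'$ is an initial path with the same observations as $x$. By (a) and (c), $x'_j\sim x_j$ for all $j\ge m$. By~\eqref{eq:pred}, this extends backwards to all $j$. So $x'$ is a shadow of $x$.

\textbf{Prefixes of shadows are possible.} By (b) and countability, it suffices to treat a fixed $u$ with $|u|>m$. Let $G$ be the event that $u$ is possible. For $j\ge|u|$, let $Z_j$ be the set of last states of those paths in $K_j$ that extend $u$. By (a) and (b), $G$ coincides almost surely with the event that $h_t(Y^j)>0$ for some $t\in Z_j$. Since $Z_j$ is a function of $X_0,\dots,X_{j-1}$, the Markov property gives
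\[
\nu(G\mid X_0,\dots,X_j)=\rho(X_j,Z_j),\qquad\text{where}\quad\rho(s,Z)=\lambda_s\Bigl(\sum_{t\in Z}h_t>0\Bigr).
\]
The function $\rho$ has a finite domain. Let $\varepsilon$ be its least positive value. Then $\rho(s,Z)\ge\varepsilon$ whenever $Z$ contains a state confusable with $s$.

If $x$ has a shadow $x'$ that extends $u$, then $x'_j\in Z_j$ and $x'_j\sim x_j$ for all $j\ge|u|$. Thus $\nu(G\mid X_0,\dots,X_j)\ge\varepsilon$ for all these $j$. By (K1), almost every such $x$ belongs to $G$.
\end{proof}

A countable union of events has positive conditional probability iff one of them has, almost surely. This gives the form in which we use the theorem.

\begin{corollary}\label{cor:open}
Let $U\subseteq S^\omega$ be a union of cylinders, and let the event $G$ differ from $U$ by a null set. Then, for almost every $x$, we have $\nu(G\mid\cF_C)(x)>0$ iff $U$ contains a $C$-shadow of $x$.
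\end{corollary}

\subsection{Short witnesses}

Corollary~\ref{cor:open} requires events that are witnessed by finite prefixes. We now obtain such witnesses for any B\"uchi automaton at polynomial cost.

Let $\cA$ have state set $Q$ of size $m$ and an alphabet containing $S$. For $Z\subseteq Q$, let $L(Z)$ be the set of words in $S^\omega$ accepted from some state of $Z$, and let $f(s,Z)=\nu_s(L(Z))$. We identify $q$ with $\{q\}$, and call the pair $(s,q)$ \emph{positive} if $f(s,q)>0$.

\begin{lemma}\label{lem:witness}
For every positive pair $(s,q)$ there is a path $w(s,q)$ that starts in $s$, has length at most $3|S|m^3$, and satisfies
\[
\nu_s\bigl(L(q)\mid\Cyl(w(s,q))\bigr)=1.
\]
The positive pairs and these paths are computable in polynomial space.
\end{lemma}

\begin{proof}
A \emph{walk} from $s$ to $s'$ is a word $v\in S^*$ such that $vs'$ is a path starting in $s$. A \emph{loop} at $s$ is a walk from $s$ to $s$. For a walk $v$ from $s$ to $s'$, the Markov property gives
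\begin{equation}\label{eq:walk}
\nu_s\bigl(L(Z)\mid\Cyl(vs')\bigr)=f(s',\delta(Z,v)).
\end{equation}
Hence $f(s',\delta(Z,v))>0$ implies $f(s,Z)>0$, and $f(s,Z)=1$ implies $f(s',\delta(Z,v))=1$.

Compute the positive pairs by (K3). Form the graph on them with an edge $(s,q)\to(s',q')$ whenever $P(s,s')>0$ and $q'\in\delta(q,s)$. From a given positive pair $(s_0,q_0)$, we reach a pair $(s,q)$ in a bottom strongly connected component. This yields a walk $v_0$ from $s_0$ to $s$, of length at most $|S|m$, with $q\in\delta(q_0,v_0)$.

\textbf{A loop of unbounded length.} By (K1) and~\eqref{eq:walk}, the numbers $f(X_j,\delta(q,X_0\cdots X_{j-1}))$ tend to $1$ with positive $\nu_s$-probability. As $f$ takes finitely many values, some walk $v$ from $s$ to a state $s'$ has $f(s',\delta(q,v))=1$.

Choose $q'\in\delta(q,v)$ with $(s',q')$ positive. All pairs along a run from $q$ to $q'$ on $v$ are positive, by~\eqref{eq:walk}. So $(s',q')$ lies in the bottom component of $(s,q)$, and there is a walk $v'$ from $s'$ to $s$ with $q\in\delta(q',v')$. The loop $u=vv'$ satisfies $q\in\delta(q,u)$ and $f(s,\delta(q,u))=1$.

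\textbf{A short loop.} Let $J$ be the set of states $r$ for which some loop $u_r$ at $s$ satisfies $\{q,r\}\subseteq\delta(q,u_r)$. Then $\delta(q,u)\subseteq J$, so $f(s,J)=1$. A graph search in $S\times Q\times Q$ computes $J$ and such loops $u_r$ of length at most $|S|m^2$.

Start with the empty loop $w$. As long as some $r\in J$ has $\delta(r,w)\not\subseteq\delta(q,w)$, replace $w$ by $u_rw$. Since
\[
\delta(q,u_rw)\supseteq\delta(q,w)\cup\delta(r,w),
\]
the set $\delta(q,w)$ grows strictly, so there are at most $m$ iterations. At the end $\delta(J,w)\subseteq\delta(q,w)$, and therefore
\[
f(s,\delta(q_0,v_0w))\ \ge\ f(s,\delta(q,w))\ \ge\ f(s,\delta(J,w))\ =\ 1.
\]
By~\eqref{eq:walk}, we can take $w(s_0,q_0)=v_0ws$.
\end{proof}

Let $\cA^\circ$ be the following reachability automaton. It contains a copy of $\cA$ with the same initial states and with no accepting states. In a state $q$ of this copy, if the next letter is $s\in S$ and $(s,q)$ is positive, it may leave the copy. It then checks that the remaining input begins with $w(s,q)$ and enters an accepting sink. The automaton $\cA^\circ$ has $O(|S|^2m^4)$ states and is computable in polynomial space.

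\begin{lemma}\label{lem:reach}
For all $s\in S$ and $q\in Q$, the automata $\cA$ and $\cA^\circ$, started in $q$, accept the same words of $S^\omega$ up to a $\nu_s$-null set.
\end{lemma}

\begin{proof}
Let $Z_j=\delta(q,X_0\cdots X_{j-1})$, and let $G$ be the event that $\cA^\circ$ accepts. On $G$, there are $j$ and $r\in Z_j$ such that the suffix $X_jX_{j+1}\cdots$ begins with $w(X_j,r)$. By Lemma~\ref{lem:witness} and the Markov property, this suffix then lies in $L(r)$ almost surely. So $\cA$ accepts.

Conversely, if $\cA$ accepts, then for every $j$ the suffix from $j$ lies in $L(r)$ for some $r\in Z_j$. Almost surely, $(X_j,r)$ is then positive. Hence $\nu_s(G\mid X_0,\dots,X_j)\ge\varepsilon$ for all $j$, where $\varepsilon>0$ is the least of the finitely many numbers $\nu_t(\Cyl(w(t,r)))$. By (K1), $G$ holds almost surely on the event that $\cA$ accepts.
\end{proof}

\subsection{Automata construction}

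A pair $(C,n)$ is a \emph{$D$-context} if $C(a)=\omega$ for $a\in D$ and $C(a)\le n$ for $a\notin D$. In that case $O^C_j=D$ for all $j\ge n$. The evaluation of a formula starts in the $\emptyset$-context $(C_0,0)$. Temporal operators lead from $D$-contexts to $D$-contexts. An operator with condition $[A],B$ leads to a $(D\cup B)$-context.

Our automata read \emph{past letters} from $S\times2^{\AP}$ and \emph{future letters} from $S$. A sequence $x\in S^\omega$ and a context are encoded as
\[
\enc(x,C,n)=(x_0,O^C_0)\cdots(x_{n-1},O^C_{n-1})\;x_n\,x_{n+1}\cdots.
\]

\begin{definition}
An automaton \emph{represents $\gamma$ under $D$} if, for every $D$-context $(C,n)$ and $\nu$-almost every $x$, it accepts $\enc(x,C,n)$ iff $x\in\sem{\gamma}_{C,n}$.
\end{definition}

If $\cA$ represents $\gamma$ under $D$, then so does $\cA^\circ$. Indeed, the two automata reach the same states on the past letters, and Lemma~\ref{lem:reach} applies to the suffix from position $n$ by the Markov property.

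The next two lemmas handle the operators that generate $\mathsf{E}_{d+1}$, without an exponential step.

\begin{lemma}\label{lem:bool}
Let reachability automata with $m_1$ and $m_2$ states represent $\gamma_1$ and $\gamma_2$ under $D$. Then one can construct reachability automata that represent $\gamma_1\wedge\gamma_2$, $\gamma_1\vee\gamma_2$, $\Next\gamma_1$ and $\Diamond\gamma_1$ under $D$, with $m_1m_2$, $m_1+m_2$, $2m_1$ and $2m_1$ states, respectively.
\end{lemma}

\begin{proof}
Use the product for $\wedge$ and the disjoint union for $\vee$.

The word $\enc(x,C,n+k)$ arises from $\enc(x,C,n)$ by replacing each of the first $k$ future letters $s$ by $(s,D)$. The automata for $\Next\gamma_1$ and $\Diamond\gamma_1$ simulate the automaton for $\gamma_1$ while making this replacement, with $k=1$ and with a guessed $k\ge0$, respectively. One extra bit records that the replacement has ended, and acceptance requires this bit. Only countably many contexts are involved, so the exceptional sets have a null union.
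\end{proof}

\begin{lemma}\label{lem:exists}
Let a reachability automaton $\cN$ with $m$ states represent $\gamma$ under $D'=D\cup B$. Then one can construct, in polynomial space, a reachability automaton with $m|S|+O(|S|^6)$ states that represents $\PP(\gamma\mid[A],B)>0$ under $D$.
\end{lemma}

\begin{proof}
Let $\cH$ be the B\"uchi automaton with state set $S$, all states accepting, that moves from $t$ to $t'$ on a future letter $s$ iff $t\sim_{D'}s$ and $P(t,t')>0$. From $t$, it accepts $x$ iff some infinite path starting in $t$ is $D'$-confusable with $x$ at every position. The automaton $\cH^\circ$ has $O(|S|^6)$ states.

Write $\cN=(Q,\Sigma,\delta,I,F)$. The new automaton guesses a shadow and runs $\cN$ on it. Its states are the pairs $(q,t)\in Q\times S$ and the states of $\cH^\circ$. The initial states are the pairs with $q\in I$ and $\iota(t)>0$. The only accepting state is the sink of $\cH^\circ$. Besides the transitions of $\cH^\circ$, it has the following transitions from $(q,t)$.
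\begin{itemize}
\item On a past letter $(s,O)$, let $O'=O\cup A\cup B$. If $t\sim_{D'}s$ and $l(t)\cap O'=l(s)\cap O'$, move to any $(q',t')$ with $q'\in\delta(q,(t,O'))$ and $P(t,t')>0$.
\item On a future letter $s$ with $t\sim_{D'}s$, move to any $(q',t')$ with $q'\in\delta(q,t)$ and $P(t,t')>0$.
\item If $q\in F$, then on a future letter also allow every transition of the state $t$ of $\cH^\circ$.
\end{itemize}

Fix a $D$-context $(C,n)$ and let $C'$ be the updated cut. Then $O^{C'}_j=O^C_j\cup A\cup B$ for $j<n$, and $O^{C'}_j=D'$ for $j\ge n$. Thus $\enc(x,C,n)$ is accepted iff there are $j\ge n$ and an initial path $x'_0\cdots x'_j$ such that:
\begin{enumerate}
\item the conditions for a $C'$-shadow of $x$ hold at all positions before $j$;
\item $\cN$ can reach $F$ on the first $j$ letters of the encoding of this path in the context $(C',n)$;
\item $\cH^\circ$ accepts $x_jx_{j+1}\cdots$ from $x'_j$.
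\end{enumerate}
By Lemma~\ref{lem:reach} and the Markov property, for almost every $x$ we may replace $\cH^\circ$ by $\cH$ in the third condition, simultaneously for all $j$ and $x'_j$. Since the states in $F$ are sinks, the three conditions then say that $x$ has a $C'$-shadow in
\[
U=\{x'\in S^\omega\mid\cN\text{ accepts }\enc(x',C',n)\}.
\]
The set $U$ is a union of cylinders and differs from $\sem{\gamma}_{C',n}$ by a null set. Corollary~\ref{cor:open} completes the proof.
\end{proof}

An entire layer of temporal operators and negations costs a single exponential.

\begin{lemma}\label{lem:ltl}
Let $\gamma$ be obtained from an LTL formula $\varphi$, which may contain negations, by substituting $\eta_1,\dots,\eta_r$ for some propositions. Let reachability automata $\cN_1,\dots,\cN_r$ with $m$ states in total represent these formulas under $D$. Then $\gamma$ is represented under $D$ by a B\"uchi automaton with $2^{O(m^2+|\varphi|)}$ states that has at most one accepting run on each encoding. This automaton can be output using polynomial work space.
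\end{lemma}

\begin{proof}
Let $(Q,\Sigma,\delta,I,F)$ be the disjoint union of the $\cN_i$, and let $Q_i$ be the state set of $\cN_i$. For an input $\enc(x,C,n)$ and $j\ge n$, define two subsets of $Q$:
\begin{itemize}
\item $Z_j$ is the set reached from $I$ on the past letters $(x_0,O^C_0)\cdots(x_{j-1},O^C_{j-1})$;
\item $W_j$ is the set of states from which $x_jx_{j+1}\cdots$ is accepted.
\end{itemize}
Then $\cN_i$ accepts $\enc(x,C,j)$ iff $Z_j\cap W_j\cap Q_i\ne\emptyset$. So, for almost every $x$, these sets give the truth values of all $\eta_i$ in all contexts $(C,j)$ with $j\ge n$.

The automaton maintains $Z_j$ by the subset construction, treating each future letter $s$ as $(s,D)$. From the first future letter on, it guesses sets $W'_j$ subject to
\begin{equation}\label{eq:back}
F\subseteq W'_j\qquad\text{and}\qquad W'_j=\{q\mid\delta(q,x_j)\cap W'_{j+1}\ne\emptyset\}.
\end{equation}
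The sets $W_j$ satisfy~\eqref{eq:back}. Any solution has $W_j\subseteq W'_j$ for all $j$, by induction on the length of a run to $F$.

The reverse inclusion is checked deterministically, in rounds. A round that starts at position $j$ stores the set $\delta(q,x_j\cdots x_k)$ for each $q\in W'_j$, as $k=j,j+1,\dots$ advances. It ends once all these sets meet $F$, and the next round starts at $k+1$. A B\"uchi condition requires infinitely many rounds to end. The true sets $W_j$ pass this test. If a guess passes it, then $W'_j=W_j$ for infinitely many $j$, and hence for all $j\ge n$ by~\eqref{eq:back}. So exactly one guess passes.

In parallel, from position $n$ on, the automaton runs the unambiguous automaton (K5) for $\varphi$. It supplies the labels $l(x_j)$ and the truth values of $Z_j\cap W'_j\cap Q_i\ne\emptyset$. A deterministic flag merges the two B\"uchi conditions. The result represents $\gamma$ and has at most one accepting run on each encoding. Its states are strings of $O(m^2+|\varphi|)$ bits, and its transitions can be tested in polynomial time.
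\end{proof}

\subsection{Correctness and the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Discard the propositions that do not occur in $\alpha$, so that the alphabet has at most $|S|(2^{|\alpha|}+1)$ letters. Assume $|M|,|\alpha|\ge2$ and fix $d\ge1$. We write $K$ for bounds of the form $|M|^{|\alpha|^{O(1)}}$, where the constant may change between occurrences and may depend on $d$.

\textbf{Sizes.} We claim the following for $0\le j\le d$, for formulas of length at most $|\alpha|$, and under every $D$.
\begin{enumerate}
\item[(T$_j$)] Each formula in $\mathsf{T}_j$ is represented by a B\"uchi automaton with $\exp_j(K)$ states and at most one accepting run on each encoding.
\item[(E$_j$)] Each formula in $\mathsf{E}_{j+1}$ is represented by a reachability automaton with $\exp_j(K)$ states.
\end{enumerate}
Statement (T$_0$) is Lemma~\ref{lem:ltl} with $r=0$.

Assume (T$_j$), with a bound $m\ge2$ on the number of states. A formula in $\mathsf{E}_{j+1}$ is built from formulas in $\mathsf{T}_j$ by at most $|\alpha|$ operations. Apply $\cA\mapsto\cA^\circ$ once to the automaton of each of these formulas, and then apply Lemmas~\ref{lem:bool} and~\ref{lem:exists}. The result has $(m|S|)^{O(|\alpha|)}$ states, which proves (E$_j$).

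A formula in $\mathsf{T}_{j+1}$ is an LTL combination of formulas in $\mathsf{E}_{j+1}$ and their duals, and a dual is equivalent to a negation. So (E$_j$) and Lemma~\ref{lem:ltl} give (T$_{j+1}$).

\textbf{Space.} For $\alpha$ of depth at most $d$, we need $O(|\alpha|)$ automata, because the set $D$ of each occurrence of a subformula is determined by the syntax. All automata up to and including those for $\mathsf{E}_d$ have size $\exp_{d-1}(K)$. Every step runs in space polynomial in these sizes, so we can store these automata explicitly.

For an outermost term $\PP(\gamma)$, we do not store the final automaton. By Lemma~\ref{lem:ltl}, it is the output of a transducer with work space $\exp_{d-1}(K)$. Since $\enc(x,C_0,0)=x$, its restriction to future letters is an unambiguous automaton over $S$ whose language has probability $\nu(\sem{\gamma}_{C_0,0})$. By (K4), this number is computable in space polylogarithmic in $\exp_d(K)$, that is, in space $\exp_{d-1}(K)$.

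Finally, $\alpha$ is a Boolean combination of rational linear inequalities in these numbers. Evaluating them is in NC. We compose the three stages in the standard way, recomputing each bit of an intermediate output when it is needed. The total space is $\exp_{d-1}(K)$.

\textbf{Unbounded depth.} The constants in the lemmas are absolute. Each passage from $\mathsf{T}_j$ to $\mathsf{T}_{j+1}$ raises the number of states from $m$ to $2^{(m|S|)^{O(|\alpha|)}}$, and there are at most $|\alpha|$ passages. The space used is thus bounded by a tower of height $O(|\alpha|)$ over the input length.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We simulate space-bounded Turing machines on independent random tracks. Conditioning on the higher tracks lets a universal operator range over finite markings of the next lower one. Each track measures exponentially longer distances than the one below it.

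\subsection{The chain and the formulas}

Fix $h\ge0$ and a deterministic one-tape Turing machine that stays within its first $\exp_h(n)+1$ cells on inputs of length $n\ge1$. Let $w$ be an input of length $n$, and put
\[
N_0=n+2,\qquad N_k=N_{k-1}\,2^{N_{k-1}}.
\]
Then $N_h\ge\exp_h(n)+2$.

Write each configuration as a word of $N_h-1$ cells, with the control state attached to the scanned cell. Let $z^w=\#c_0\#c_1\cdots$ list the configurations of the run on $w$, repeating a halting configuration forever. Its alphabet $\Delta$ depends only on the machine. So does a function $g\colon\Delta^3\to\Delta$ with
\[
z^w(i+N_h+1)=g\bigl(z^w(i),z^w(i+1),z^w(i+2)\bigr)\qquad\text{for all }i\ge0.
\]

\textbf{The chain.} The chain $M_w$ is the product of independent tracks $0,\dots,h+1$ over disjoint sets of propositions.
\begin{itemize}
\item Track $0$ has propositions $\ap{beg}_0$ and $\ap{end}_0$. It waits for a geometrically distributed number of steps, possibly zero, and emits $\ap{beg}_0$. Exactly $N_0$ steps later it emits $\ap{end}_0$. It emits nothing else.
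\item Track $k$, for $1\le k\le h$, has propositions $\ap{beg}_k,\ap{end}_k,\ap{sep}_k,\ap{bit}_k,\ap{car}_k$. All their values are independent fair coins.
\item Track $h+1$ has a proposition $\ap{in}$ and further propositions whose valuations are mapped onto $\Delta$. It therefore spells a word $z\in\Delta^\omega$. On positions $0,\dots,n$ it deterministically spells the first $n+1$ letters of $z^w$, with $\ap{in}$ true. Afterwards $\ap{in}$ is false and the other propositions are fair coins.
\end{itemize}
For $k\le h$, let $\sigma_k$ and $\tau_k$ be the first positions of $\ap{beg}_k$ and $\ap{end}_k$. They are finite almost surely. Let $H_k$ be the set of propositions of the tracks $k,\dots,h+1$, with $H_{h+2}=\emptyset$.

\textbf{Counter conditions.} For $1\le k\le h$, we define a property $\mathrm{Loc}_k$ of track $k$ and a property $\mathrm{Far}_k(i,j)$ of track $k$ and two positions. We omit the index $k$. The property $\mathrm{Loc}$ consists of the following conditions.
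\begin{enumerate}
\item[(L1)] $\sigma<\tau<\infty$, and $\ap{sep}$ holds at $\sigma$ and at $\tau$.
\item[(L2)] $\ap{bit}$ is false from $\sigma$ up to, but excluding, the next $\ap{sep}$-position.
\item[(L3)] For all $p$ with $\sigma\le p<\tau$:
\begin{align*}
\ap{sep}(p)&\to\ap{car}(p),\\
\neg\ap{sep}(p+1)&\to\bigl(\ap{car}(p+1)\leftrightarrow(\ap{car}(p)\wedge\ap{bit}(p))\bigr),\\
\ap{sep}(p+1)&\to\bigl(p+1=\tau\leftrightarrow(\ap{car}(p)\wedge\ap{bit}(p))\bigr).
\end{align*}
\end{enumerate}
The property $\mathrm{Far}(i,j)$ says that, if $\sigma\le i<\tau$, then:
\begin{enumerate}
\item[(F1)] if $\ap{sep}(i)$, then $j$ is the first $\ap{sep}$-position after $i$;
\item[(F2)] if $j<\tau$, then $\ap{bit}(j)=\ap{bit}(i)\oplus\ap{car}(i)$.
\end{enumerate}

\textbf{Machine conditions.} The property $\mathrm{Loc}_{h+1}$ says that some letter of $z$ carries the accepting control state. Let $e$ be the first such position. The property $\mathrm{Far}_{h+1}(i,j)$ says:
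\begin{enumerate}
\item[(M1)] if $i=0$, then $z(j)=\#$, and $z$ is blank from the first position without $\ap{in}$ up to position $j-1$;
\item[(M2)] if $j<e$, then $z(j+1)=g(z(i),z(i+1),z(i+2))$.
\end{enumerate}

\textbf{The formulas.} All these conditions are first-order. By (K6), for $1\le k\le h+1$ there are LTL formulas $\ap{loc}_k$ and $\ap{far}_k$ that express $\mathrm{Loc}_k$ and $\mathrm{Far}_k(\sigma_{k-1},\tau_{k-1})$ at position $0$. They do not depend on $w$. For $1\le k\le h$, they can be chosen as renamings of one fixed pair of formulas. Define $\gamma_0=\ap{true}$ and
\[
\gamma_k=\ap{loc}_k\wedge\Bigl(\PP\bigl(\overline{\gamma_{k-1}}\vee\ap{far}_k\mid[\emptyset],H_k\bigr)=1\Bigr)\qquad(1\le k\le h+1).
\]
Let $\alpha_h$ be the formula $\PP(\gamma_{h+1})>0$. By Proposition~\ref{prop:depth}, it has depth at most $h+1$. Within $\alpha_h$, the formula $\gamma_k$ or its dual is evaluated at time $0$, under the cut that is $\omega$ on $H_{k+1}$ and $0$ elsewhere. Let $G_k$ be the event defined by $\gamma_k$ in this context.

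\subsection{Correctness of the reduction}

\begin{lemma}\label{lem:yard}\leavevmode
\begin{enumerate}
\item[(i)] For $1\le k\le h+1$, almost surely, $G_k$ holds iff track $k$ satisfies $\mathrm{Loc}_k$ and $\mathrm{Far}_k(i,i+N_{k-1})$ for all $i\in\NN$.
\item[(ii)] For $0\le k\le h$, the event $G_k$ depends only on track $k$, up to a null set. Moreover, $\nu(G_k,\ \sigma_k=i,\ \tau_k=j)>0$ iff $j=i+N_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (ii) for $k=0$ holds by the definition of track $0$. We proceed by induction.

\textbf{From (ii) for $k-1$ to (i) for $k$.} Track $k-1$ is independent of the tracks $k,\dots,h+1$. So the conditional probability of $\gamma_{k-1}\wedge\neg\ap{far}_k$, given these tracks, equals
\[
\sum_{i,j}\nu(G_{k-1},\ \sigma_{k-1}=i,\ \tau_{k-1}=j)\cdot\mathbf{1}[\neg\mathrm{Far}_k(i,j)].
\]
By (ii), this sum vanishes iff $\mathrm{Far}_k(i,i+N_{k-1})$ holds for all $i$.

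\textbf{From (i) for $k\le h$ to (ii) for $k$.} The conditions in (i) concern track $k$ only. Suppose that they hold, and let $N=N_{k-1}$. By (L1) and (F1), the $\ap{sep}$-positions divide $[\sigma,\tau)$ into blocks of length $N$. Read the bits of each block as a number, least significant bit first.

By (L3), $\ap{car}(p)$ holds iff all earlier bits in the block of $p$ are $1$. So, by (F2), each block after the first holds the successor modulo $2^N$ of the preceding number. The first block holds $0$ by (L2). By (L3), a block holds $2^N-1$ iff it is the last one. Hence there are exactly $2^N$ blocks, and $\tau=\sigma+N_k$.

Conversely, for any $i$, write this counter on the positions $i,\dots,i+N_k$, with no earlier $\ap{beg}$ or $\ap{end}$. This fixes a finite prefix of track $k$, which has positive probability. Every continuation satisfies the conditions in (i).
\end{proof}

\begin{lemma}\label{lem:tm}
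$M_w\models\alpha_h$ iff the machine accepts $w$.
\end{lemma}

\begin{proof}
Suppose that track $h+1$ satisfies the conditions in Lemma~\ref{lem:yard}(i). By the deterministic prefix and (M1), $z$ agrees with $z^w$ on positions $0,\dots,N_h$. By (M2) and induction, they agree up to position $e$. So $z^w$ contains the accepting state.

Conversely, suppose that $z^w$ first contains the accepting state at position $e$. With positive probability, $z$ agrees with $z^w$ up to position $\max(e,N_h)$, and then all the conditions hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, padding gives, for every $h\ge0$, an $h$-EXPSPACE-complete language that is decided by a machine of the kind fixed above.

\textbf{The two assumptions.} The chain $M_w$ stores the state of track $0$, a deterministic clock that stops at $n+1$, and the current valuations of the other tracks. It has $2^{O(h)}n^2$ states for a fixed machine. Add fresh propositions that name the state of track $0$ and the value of the clock. They do not occur in the formula, and they make $M_w$ precisely labeled. For each $k\ge1$, the behavior of $H_k$ is independent of the behavior of all other propositions. Hence $M_w$ is cascade-compatible with $\alpha_h$.

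\textbf{Fixed formula.} Let $h=d-1$. The formula $\alpha_h$ has depth at most $d$ and does not depend on $w$. The chain $M_w$ is computable in polynomial time. Lemma~\ref{lem:tm} gives $(d-1)$-EXPSPACE-hardness.

\textbf{Fixed chain.} Let $h=d\ge1$. Delete track $0$, and let all remaining propositions, including $\ap{in}$, be fair coins at all positions. The resulting chain, whose states are the valuations, does not depend on $w$. It is precisely labeled and has the cascade property for every set of propositions.

We move the dependence on $w$ into the formula. First, add to $\ap{loc}_{h+1}$ a conjunct of polynomial size saying that positions $0,\dots,n$ spell the first $n+1$ letters of $z^w$ with $\ap{in}$ true, and that $\ap{in}$ is false at position $n+1$. Second, with $N=N_0$ and the propositions of track $1$, replace $\gamma_1$ by
\[
\ap{loc}_1\wedge\Bigl(\neg\ap{beg}\Until\bigl(\ap{beg}\wedge((\theta_1\wedge\theta_2)\Until\ap{end})\bigr)\Bigr),
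\]
where
\begin{align*}
\theta_1&=\ap{sep}\to\Bigl(\Next^N\ap{sep}\wedge\bigwedge_{0<j<N}\Next^j\neg\ap{sep}\Bigr),\\
\theta_2&=\Bigl(\bigwedge_{0<j\le N}\Next^j\neg\ap{end}\Bigr)\to\bigl(\Next^N\ap{bit}\leftrightarrow(\ap{bit}\oplus\ap{car})\bigr).
\end{align*}
Given (L1), the second conjunct of the new $\gamma_1$ states (F1) and (F2) for all pairs $(i,i+N_0)$. So Lemma~\ref{lem:yard}(i) holds for $k=1$, and the rest of that lemma and Lemma~\ref{lem:tm} follow as before. The new $\gamma_1$ has polynomial size and no probabilistic operator. The whole formula therefore has depth at most $h=d$, which gives $d$-EXPSPACE-hardness.

\textbf{Unbounded depth.} By elementary padding, some TOWER-complete language is decided by a machine that uses at most $\exp_n(n)+1$ cells on inputs of length $n$. Apply the first construction with $h=n$. The formula $\alpha_n$ has polynomial size and the chain has exponential size. This is an elementary reduction.
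\end{proof}

\section{Conclusion}\label{sec:concl}

The qualitative fragment of DTL can be model checked on every finite Markov chain with rational probabilities, including chains with hidden states and with feedback from hidden to observed components. At depth $d\ge1$, the problem is $d$-EXPSPACE-complete, and fixing the formula saves exactly one exponential in the worst case. The automata for inner formulas depend on the transition probabilities only through the graph of the chain and the confusability relations, both of which are computable in polynomial time. The restriction to the thresholds $0$ and $1$ in inner operators remains necessary for decidability in general, since the undecidability proof of \cite{CF} uses a single inner threshold $1/2$.

\end{document}
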